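\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{geometry}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Err}{\operatorname{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf The Long-Horizon Minimax Regret of Stateless Gradient Compression,
and the Near-Optimality of Compressed Sensing}
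\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far gradients can be compressed when the feasible set is an arbitrary convex body in $\R^d$ and the gradients lie in an arbitrary symmetric convex body. Devices keep no memory between rounds, and they upload variable-length messages of $b$ bits per round on average. For every such pair of bodies, and every horizon with $T\min\{1,b\}\ge Cd^{25}$, we show that the minimax regret against adaptive gradient sequences is $\sqrt{T(U+V/b)}$ up to universal constant factors. Here $U$ is the constant of uncompressed mirror descent, and $V$ is the least range of a regularizer in whose local norms the gradient set has Gaussian width at most one. The lower bound covers all nonlinear and adaptive encoders. We then show that compressed sensing, which is linear and needs only a noisy sum of the devices' uploads, attains this rate within a factor $O(\log^{3/2}d)$. For a fixed convex objective and a budget of at least $Cd^{16}$ bits, we determine the optimal error within the type-2 constant of a symmetric domain, and within logarithmic factors when both bodies are invariant under signed permutations. The cost of computation is not bounded.
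\end{abstract}

\section{Introduction}\label{sec:intro}

When a model is trained across many devices, the uploaded gradients often cost more than the arithmetic. The problem is sharpest for devices that join for one round and then leave, because they cannot carry a compression error forward and repair it later. Their messages may also be added together, by a wireless channel or an aggregation protocol, before the server sees them. One would like to know how short these messages can be, and which property of the gradients makes them short.

Existing compressors fall into two groups. The first consists of nonlinear maps, such as quantizers~\cite{qsgd} and top-$K$ sparsifiers with error feedback~\cite{stich,karimireddy}. Their limits are known in particular geometries. Mayekar and Tyagi~\cite{mayekar} treat $\ell_p$ domains with gradients bounded in the dual norm. Acharya, Canonne, Mayekar and Tyagi~\cite{acharya} prove lower bounds for adaptive quantizers in the same setting, and Saha, Pilanci and Goldsmith~\cite{saha} give efficient optimal schemes in the Euclidean case.

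The second group consists of linear sketches~\cite{ivkin,fetchsgd}, which commute with aggregation. Tang, Ramanathan, Zhang and Li~\cite{tang} proposed compressed sensing for this purpose, with stateless devices and a noisy uplink. Their convergence theorem assumes that an internal error-feedback vector stays approximately sparse, as measured by $\operatorname{sp}(x)=\|x\|_1^2/(d\|x\|_2^2)$. They report that this assumption is hard to verify and appears to fail in runs that nevertheless converge well. Their work raises two questions. What should take the place of sparsity as the measure of compressibility? And how much is lost by insisting on linear measurements?

\vspace{8pt}
\noindent\textbf{Our Contributions.} We answer both questions for regret, in every geometry, once the horizon exceeds a fixed polynomial in the dimension. Let $\X$ be the feasible set, a convex body, and let $\G$ be a symmetric convex body containing the gradients. We attach two numbers $U$ and $V$ to this pair (Definition~\ref{def:UV}).
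\begin{enumerate}[leftmargin=15pt,itemsep=2pt]
\item If $T\min\{1,b\}\ge Cd^{25}$, the best regret of any stateless protocol with $b$ bits per round on average, against adaptive gradient sequences, is $\Theta(\sqrt{T(U+V/b)})$. The constants do not depend on $d$, $\X$ or $\G$ (Theorem~\ref{thm:main}). In this regime compression costs only a constant factor exactly when $b$ is at least of order $V/U$.
\item In the same regime, mirror descent with multilevel compressed sensing is within a factor $O(\log^{3/2}d)$ of this optimum (Theorem~\ref{thm:cs}). It needs no assumption on the individual devices' gradients to bound the number of measurements, and it tolerates small zero-mean channel noise.
\item For one fixed convex objective and a budget of at least $Cd^{16}$ bits, we obtain matching bounds in two classes (Theorems~\ref{thm:type} and~\ref{thm:sym}). On a Euclidean ball, for example, the optimal error is proportional to the Gaussian width of $\G$, for every $\G$.
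\end{enumerate}

The closest earlier result is the universality of mirror descent without communication limits. Srebro, Sridharan and Tewari~\cite{sst} proved it up to logarithmic factors, and Gatmiry, Schneider and Jegelka~\cite{gatmiry} up to constants. This accounts for the term $U$. To our knowledge, the term $V/b$ and the near-optimality of linear measurements for general $(\X,\G)$ are new. Several tools are borrowed. Building a regularizer as the value function of a martingale problem goes back to Pisier~\cite{pisier}; see also~\cite{foster}. Our information bound is a form of the Fisher information inequality of Barnes, Han and \"Ozg\"ur~\cite{barnes}. Gaussian width is the standard measure of sample complexity in compressed sensing~\cite{crpw,liaw}. Randomized multilevel debiasing is taken from~\cite{rhee}, and was applied to biased gradient compressors in~\cite{zukerman}.

\vspace{8pt}
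\noindent\textbf{Notations:} Throughout, $d\ge2$, $\ell=\lceil\log_2d\rceil$, $\B$ is the Euclidean unit ball, and $Z\sim\mathcal N(0,I_d)$. A convex body is a compact convex set with nonempty interior. We write $\|h\|=\max_{g\in\G}\langle g,h\rangle$ and $\osc R=\max_\X R-\min_\X R$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Problem Setup}\label{sec:setup}

Fix convex bodies $\X,\G\subset\R^d$ with $\G=-\G$. In round $t=1,\dots,T$, the server announces $x(t)\in\X$ and each of $n$ devices obtains a gradient $g_i(t)$. We only assume that the aggregate satisfies
\[
g(t)\coloneqq\frac1n\sum\nolimits_{i=1}^ng_i(t)\in\G .
\]
The gradients are produced by an \emph{environment}, a randomized rule that may depend on $x(1),\dots,x(t)$ and on its own past. The regret of a protocol is
\begin{equation}\label{eq:regret}
\sup_{\text{environment}}\ \max_{x\in\X}\ \E\sum\nolimits_{t=1}^T\langle g(t),x(t)-x\rangle .
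\end{equation}
It bounds the regret for any sequence of convex losses with subgradients $g(t)$. If $g(t)$ is an unbiased subgradient of a fixed convex function $f$, then \eqref{eq:regret} divided by $T$ bounds $\E f(\bar x)-\min_\X f$, where $\bar x$ is the average iterate.

As a benchmark we let a single encoder see the aggregate $g(t)$ and apply any function to it. The server and the encoder share a random seed, hidden from the environment. The point $x(t)$ is a function of the seed and the earlier messages. The message of round $t$ is computed from $g(t)$, the seed, the earlier messages and fresh private randomness. The encoder is \emph{stateless} in that it has no other access to earlier gradients. Each message belongs to a prefix-free set of binary strings, determined by the seed and the earlier messages; this set may consist of the empty string alone. For real $b>0$, a \emph{$b$-bit protocol} is one whose expected total message length is at most $bT$ in every environment. Let $\Reg(T,b)$ be the infimum of~\eqref{eq:regret} over $b$-bit protocols. The downlink is not counted.

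Our goals are to determine $\Reg(T,b)$, and to approach it when the server sees only noisy averages of linear measurements of the $g_i(t)$.

\section{Algorithm}

Algorithm~\ref{alg:main} is mirror descent with two additions.
\begin{enumerate}[leftmargin=15pt,itemsep=2pt]
\item \emph{Sensing in the local norm.} Gradients are preconditioned by the Hessian of the regularizer before they are measured. The regularizer is chosen so that the preconditioned gradient set always has small Gaussian width.
\item \emph{Debiasing at the server.} The server usually asks for few measurements and occasionally for many. A reweighted difference of two reconstructions is then exactly unbiased, so no error has to be stored.
\end{enumerate}
Here $D_R(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$, and the width $W$ is defined in Section~\ref{subsec:prelim}. The levels and matrices do not depend on the current uploads, so each device uploads once per round.

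\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input}: bodies $\X,\G$, regularizer $R$, step size $\eta$, measurement budget $Q$, horizon $T$\;
Initialize: $x(1)=\argmin_\X R$, $N=\lceil Q/(2\ell)\rceil$\;
\For{$t=1,\ldots,T$}{
The server sets $J=\nabla^2R(x(t))$ and $P=J^{-1/2}/W(J)$, and broadcasts $x(t)$\;
Each device $i$ obtains $g_i(t)$\;
\For{$a=1,\ldots,N$}{
The server draws a level $j$, with $\mathbb P(j=k)=2^{-k}Q/(2\ell N)$ for $1\le k\le\ell$, and $j=0$ otherwise\;
\eIf{$j=0$}{$\Delta_a=0$\;}{
The server draws fresh independent matrices $\Phi_{j-1}$ and $\Phi_j$\;
Each device $i$ uploads $\Phi_{j-1}Pg_i(t)$ and $\Phi_jPg_i(t)$\;
From the two noisy averages the server reconstructs $\hat u_{j-1}$ and $\hat u_j$, and sets $\Delta_a=2^j(\hat u_j-\hat u_{j-1})$\;
}
}
$\hat g(t)=(2\ell/Q)\,P^{-1}\sum_a\Delta_a$\;
$x(t+1)=\argmin_{y\in\X}\ \eta\langle\hat g(t),y\rangle+D_R(y,x(t))$\;
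}
\caption{Mirror Descent with Multilevel Compressed Sensing}
\label{alg:main}
\end{algorithm}

\subsection{Preliminaries on Compressed Sensing}\label{subsec:prelim}

The Gaussian width of a compact set $S\subset\R^d$ is $w(S)=\E\max_{u\in S}\langle u,Z\rangle$. We use two known facts about it.

\begin{proposition}[Matrix deviation inequality~\cite{liaw}]\label{prop:dev}
Let $\Phi\in\R^{m\times d}$ have independent $\mathcal N(0,1)$ entries and let $S$ be compact. For every $s\ge0$, with probability at least $1-2e^{-s^2}$,
\[
\max_{v\in S}\big|\|\Phi v\|_2-\sqrt m\|v\|_2\big|\le C\big(w(S)+s\max\nolimits_{v\in S}\|v\|_2\big).
\]
\end{proposition}

\begin{proposition}[Majorizing measure theorem~\cite{talagrand}]\label{prop:mm}
Every compact $S\subset\R^d$ has subsets $S_0,S_1,\ldots$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(u,S_j)\le Cw(S)$ for all $u\in S$.
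\end{proposition}

\noindent\textbf{Metric of compressibility.} For a positive definite matrix $J$, let
\[
r(J)=\max_{h\ne0}\frac{\|h\|}{\sqrt{h^\top Jh}},\qquad W(J)=\E\|J^{-1/2}Z\| .
\]
These are the Euclidean radius and the Gaussian width of $J^{-1/2}\G$. They satisfy
\begin{equation}\label{eq:rW}
\sqrt{2/\pi}\;r(J)\le W(J)\le\sqrt d\;r(J).
\end{equation}

\begin{definition}\label{def:UV}
A \emph{regularizer} is a $C^2$ function on a neighborhood of $\X$ whose Hessian is positive definite on $\X$. With both infima taken over regularizers, set
\begin{align*}
U&=\inf\{\osc R:\ r(\nabla^2R(x))\le1\text{ for all }x\in\X\},\\
V&=\inf\{\osc R:\ W(\nabla^2R(x))\le1\text{ for all }x\in\X\}.
\end{align*}
\end{definition}

The condition defining $U$ is the usual $1$-strong convexity with respect to $\|\cdot\|$. The definition of $V$ replaces the radius by the width. By~\eqref{eq:rW}, $2/\pi\le V/U\le d$. The ratio $V/U$ will play the role of the sparsity level.

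\subsection{Details of Algorithm Design}\label{subsec:design}

\noindent\textbf{Sensing and reconstruction.} The set $P\G$ has Gaussian width one. At level $0$ nothing is measured, and $\hat u_0=0$. At level $1\le j<\ell$, the matrix $\Phi_j$ is $2^j\times d$ with independent $\mathcal N(0,1)$ entries. From the received vector $y$ the server computes
\[
\hat u_j\in\argmin\nolimits_{u\in P\G}\|y-\Phi_ju\|_2 .
\]
At the top level, $\Phi_\ell=\sqrt d\,I$ and $\hat u_\ell=y/\sqrt d$.

\vspace{8pt}
\noindent\textbf{Choice of the regularizer.} Given a parameter $\theta>0$, we smooth two nearly optimal regularizers from Definition~\ref{def:UV} and add them with weights $1$ and $1/\theta$. Lemma~\ref{lem:descent} gives the construction and the step size. Algorithm~\ref{alg:main} uses $\theta=Q/\ell^2$.

\vspace{8pt}
\noindent\textbf{Quantization.} A device can round each uploaded number at random to the grid $d^{-1/2}\mathbb Z$, without bias, and send the resulting integer in a prefix code of logarithmic length. If $g_i(t)\in\kappa\G$ with $\kappa\ge1$, then~\eqref{eq:rW} and Jensen's inequality show that this costs $O(\log(\kappa d))$ bits per number in expectation.

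\subsection{Theoretical Analysis}\label{subsec:theory}

Our first result determines the benchmark.

\begin{theorem}\label{thm:main}
Let $\X$ be a convex body and $\G$ a symmetric convex body in $\R^d$. If $b>0$ and $T\min\{1,b\}\ge Cd^{25}$, then
\[
c\sqrt{T\,(U+V/b)}\ \le\ \Reg(T,b)\ \le\ C\sqrt{T\,(U+V/b)} .
\]
The upper bound only needs $T\min\{1,b\}\ge Cd^{14}$.
\end{theorem}

For Algorithm~\ref{alg:main} we allow the following channel. The rounding of Section~\ref{subsec:design} is an example of it.

\begin{assumption}\label{ass:noise}
Each number received by the server is the average of the corresponding $n$ measurements plus noise. The noise has mean zero and magnitude at most $d^{-1/2}$. It is drawn independently for each number, from a law that depends only on those $n$ measurements.
\end{assumption}

\begin{theorem}\label{thm:cs}
Let $\X,\G$ be as in Theorem~\ref{thm:main}, and suppose that Assumption~\ref{ass:noise} holds and $T\min\{1,Q\}\ge Cd^{15}$. With the regularizer and step size of Section~\ref{subsec:design}, each device in Algorithm~\ref{alg:main} uploads at most $Q$ numbers per round in expectation, and the regret is at most
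\[
C\sqrt{T\,(U+V\ell^2/Q)} .
\]
In particular, if $T\min\{1,b\}\ge Cd^{25}$, then Algorithm~\ref{alg:main} with one device, rounding and $Q=cb/\ell$ is a $b$-bit protocol with regret at most $C\ell^{3/2}\Reg(T,b)$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. The lower bound rests on the fact that $J\mapsto W(J)^{-2}$ is concave, and that its tangent at $J$ comes from an explicit family of distributions on $\G$. If no regularizer of small range exists, these tangents can be assembled into a long martingale in $\X$. The environment hides each step of the martingale in a weak bias of the gradients, which takes many bits to learn. It also subtracts the part of the bias that the iterates show to be known already. The server then gains nothing in expectation, while the endpoint of the martingale gains in every phase.

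\begin{remark}\label{rem:scope}
The theorems identify the leading term for long horizons. We have not optimized the exponents of $d$, and we do not determine the regret for shorter horizons. The upper bounds use messages of random length and a regularizer that may be expensive to compute. The lower bound uses an adaptive environment, so it does not by itself apply to a fixed objective. That case is treated next.
\end{remark}

\section{Test Cases with a Fixed Objective}\label{sec:cases}

Now let $f$ be a fixed convex function on $\X$, and let $g(t)\in\G$ be conditionally unbiased for a subgradient of $f$ at $x(t)$. Consider stateless protocols as in Section~\ref{sec:setup} that run for any finite number of rounds, upload at most $B$ bits in total in expectation, and output a point $\hat x\in\X$. Let $\Err(B)$ be the infimum over these protocols of the worst-case value of $\E f(\hat x)-\min_\X f$. Theorem~\ref{thm:main} with $T=\lfloor B\rfloor$ and $b=1$ gives
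\begin{equation}\label{eq:batch}
\Err(B)\le C\sqrt{V/B}\qquad\text{for }B\ge Cd^{16}.
\end{equation}
By Theorem~\ref{thm:cs} with $Q=1$ and $T=\lfloor cB/\ell\rfloor$, Algorithm~\ref{alg:main} achieves the same bound up to a factor $C\ell^{3/2}$. We show that~\eqref{eq:batch} is tight in two classes, up to the factors stated below. The proofs are in Appendix~\ref{app:fixed}.

\subsection{Test Case with a Domain of Type 2}

Let $\X$ be the unit ball of a norm $\|\cdot\|_\X$. Its type-2 constant $\tau$ is the least number such that $\E\|\sum_i\gamma_ix_i\|_\X^2\le\tau^2\sum_i\|x_i\|_\X^2$ for all finite families $(x_i)$, where the $\gamma_i$ are independent standard Gaussians. It equals $1$ for a Euclidean ball. It is $O(\sqrt{\log d})$ for $\ell_p$ and Schatten-$p$ balls with $2\le p\le\infty$, and for symmetric polytopes with polynomially many facets. Define
\[
V_2=\min_{J\succ0}\ W(J)^2\max_{x\in\X}x^\top Jx .
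\]

\begin{theorem}\label{thm:type}
For symmetric convex bodies $\X$ and $\G$, and $B\ge Cd^{16}$,
\[
\frac c\tau\sqrt{V_2/B}\ \le\ \Err(B)\ \le\ C\sqrt{V_2/B}.
\]
If $\X=\B$, then $V_2=w(\G)^2$, so that $\Err(B)=\Theta(w(\G)/\sqrt B)$.
\end{theorem}

On such domains a fixed preconditioner is therefore nearly optimal; see~\cite{levy} for results of this kind without compression. For example, let $\X=\B$. The set $\G=\{g\in\B:\|g\|_1\le\sqrt s\}$, $1\le s\le d$, contains the nonzero vectors of $\B$ with $\operatorname{sp}(g)\le s/d$, and its squared width is of order $s\log(ed/s)$. The nuclear-norm ball of $m\times m$ matrices has squared width of order $m=\sqrt d$, although its elements need not be sparse at all.

\subsection{Test Case with Permutation Symmetry}

Let $A_k=\max_{x\in\X}\sum_{i\le k}|x_i|$, $G_k=\max_{g\in\G}\sum_{i\le k}|g_i|$ and
\[
V_{\mathrm s}=\max_{1\le k\le d}A_k^2G_k^2/k .
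\]

\begin{theorem}\label{thm:sym}
If the convex bodies $\X$ and $\G$ are invariant under permutations and sign changes of the coordinates, and $B\ge Cd^{16}$, then
\[
c\sqrt{V_{\mathrm s}/B}\ \le\ \Err(B)\ \le\ C\ell^{5/2}\sqrt{V_{\mathrm s}/B}.
\]
\end{theorem}

If $\X$ and $\G$ are the unit balls of $\ell_{p_1}$ and $\ell_{p_2}$, then $V_{\mathrm s}=\max\{1,d^{\,3-2/p_1-2/p_2}\}$. Dual exponents give $V_{\mathrm s}=d$, in agreement with the lower bounds of~\cite{mayekar,acharya}. The coefficient of $B^{-1/2}$ is polylogarithmic in $d$ exactly when $1/p_1+1/p_2\ge3/2$.

\section{Conclusion}

For stateless devices and long horizons, the cost of compression in regret is governed by one quantity $V$, the range that a regularizer needs in order to keep the local Gaussian width of the gradients bounded. In this regime no encoder improves on compressed sensing by more than a polylogarithmic factor, whatever the geometry.

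Two questions remain open. For a fixed objective outside the classes of Section~\ref{sec:cases}, we have the upper bound~\eqref{eq:batch} and the lower bound of Lemma~\ref{lem:fixed}, and we have not shown that they match. We also do not know the optimal regret for horizons below our polynomial threshold.

\appendix

\section{Auxiliary Results}

The first lemma describes the tangents of $W^{-2}$.

\begin{lemma}\label{lem:tangent}
Let $W(J)=1$. Let $Y:\R^d\to\G$ be an odd measurable map with $\langle Y(z),J^{-1/2}z\rangle=\|J^{-1/2}z\|$ for almost every $z$, and put
\[
M=J^{-1/2}\,\E[Y(Z)Z^\top],\qquad\Gamma_J=J^{-1/2}MJ^{-1/2}.
\]
Then $M$ is symmetric positive semidefinite, $\tr M=1$, and
\begin{equation}\label{eq:tangent}
\tr(\Gamma_JK)\ge W(K)^{-2}\qquad\text{for all }K\succ0,
\end{equation}
with equality when $K$ is a multiple of $J$. Both $W^{-2}$ and $r^{-2}$ are concave, homogeneous of degree one, and nondecreasing in the semidefinite order.
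\end{lemma}

\begin{proof}
The norm $F(z)=\|J^{-1/2}z\|$ has gradient $J^{-1/2}Y(z)$ almost everywhere. Hence $M$ is the Hessian at $0$ of the smooth convex function $x\mapsto\E F(x+Z)$, and $\tr M=\E F(Z)=1$. Put $\tilde K=J^{-1/2}KJ^{-1/2}$. The vector $J^{-1/2}\tilde K^{-1/2}Z$ has covariance $K^{-1}$, so
\[
W(K)=\E F(\tilde K^{-1/2}Z)\ge\E\langle\nabla F(Z),\tilde K^{-1/2}Z\rangle=\tr(\tilde K^{-1/2}M)\ge\tr(\tilde KM)^{-1/2}.
\]
The last step is Jensen's inequality: in an eigenbasis of $\tilde K$, the diagonal of $M$ is a probability vector. This proves~\eqref{eq:tangent}, and the equality case is immediate. Thus $W(K)^{-2}=\min_J\tr(\Gamma_JK)$ is a minimum of nondecreasing linear functions of $K$. So is $r(K)^{-2}=\min_{\|h\|=1}h^\top Kh$.
\end{proof}

The numbers $U$, $V$ and $\Reg(T,b)$ do not change under an affine map of $\X$ and the dual linear map of $\G$. By John's theorem we may therefore assume in Appendices~\ref{app:upper} and~\ref{app:lower} that
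\begin{equation}\label{eq:john}
\B\subset\X\subset d\,\B .
\end{equation}

We also need a smoothing operator. Let $\chi$ be a product of $d$ copies of a fixed smooth probability density with compact support in $(-\frac12,\frac12)$, each rescaled by $d^{-1/2}$. Then $\chi$ is supported inside $\frac12\B$, and each of its third partial derivatives has $L^1$ norm at most $Cd^{3/2}$. For a bounded measurable function $\phi$ on $\X$, define
\[
(\mathcal S\phi)(x)=\int\phi\Big(\frac{x+u}2\Big)\chi(u)\,du,\qquad x\in\X+\tfrac12\B .
\]
This is well defined because $\X+\B\subset2\X$. Moving the derivatives onto $\chi$ shows that $\mathcal S\phi$ is smooth, and that
\begin{equation}\label{eq:third}
|\nabla^3(\mathcal S\phi)(x)[h_1,h_2,h_3]|\le Cd^3\sup\nolimits_\X|\phi|\ \|h_1\|_2\|h_2\|_2\|h_3\|_2 .
\end{equation}

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{lemma}\label{lem:descent}
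Let $\theta>0$, $A=U+V/\theta$ and $\eta=\sqrt{A/T}$. There is a regularizer $R$ such that $J=\nabla^2R(x)$ satisfies $r(J)\le1$ and $W(J)^2\le\theta$ for all $x\in\X$, and such that the following holds. Start at $x(1)=\argmin_\X R$ and apply the update in the last line of Algorithm~\ref{alg:main}. Put $J_t=\nabla^2R(x(t))$. Suppose that, conditionally on the past and on the current gradients,
\[
\E\hat g(t)=g(t),\qquad\E\|J_t^{-1/2}\hat g(t)\|_2^2\le\sigma^2,\qquad\|J_t^{-1/2}\hat g(t)\|_2\le c\sqrt T/d^6 .
\]
Then the regret is at most $(9+\sigma^2)\sqrt{AT}$.
\end{lemma}

\begin{proof}
Take regularizers $R_U$ and $R_V$ that satisfy the two conditions of Definition~\ref{def:UV}, with values on $\X$ in $[0,2U]$ and $[0,2V]$. Set
\[
R=4\,\mathcal SR_U+\frac4\theta\,\mathcal SR_V+\frac A{2d^2}\|x\|_2^2 .
\]
The Hessian of $4\mathcal SR_U$ is an average of Hessians of $R_U$, and likewise for $R_V$. Lemma~\ref{lem:tangent} thus gives the bounds on $r$ and $W$. Also $\osc R\le9A$ and $\nabla^2R\succeq(A/d^2)I$. By~\eqref{eq:third}, there is $\rho=c/d^5$ such that $\nabla^2R(y)\succeq\frac12\nabla^2R(x)$ whenever $x,y\in\X$ and $\|y-x\|_2\le\rho$.

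Fix $t$, let $a=\eta\|J_t^{-1/2}\hat g(t)\|_2$, and consider the concave function
\[
\Psi(y)=\eta\langle\hat g(t),x(t)-y\rangle-D_R(y,x(t))\qquad(y\in\X).
\]
If $\|y-x(t)\|_2\le\rho$ and $s=\|J_t^{1/2}(y-x(t))\|_2$, then $\Psi(y)\le as-s^2/4\le a^2$. If $\|y-x(t)\|_2=\rho$, then $s\ge\sqrt A\rho/d>4a$, provided the constant in the hypothesis is small enough, and so $\Psi(y)<0$. Since $\Psi(x(t))=0$, concavity gives $\Psi<0$ beyond that sphere. Hence $\Psi\le a^2$ on $\X$.

The optimality condition for $x(t+1)$ gives, for every $x\in\X$,
\[
\eta\langle\hat g(t),x(t)-x\rangle\le D_R(x,x(t))-D_R(x,x(t+1))+\Psi(x(t+1)).
\]
Sum over $t$, use $D_R(x,x(1))\le\osc R$, and take expectations. The regret is at most $9A/\eta+\eta\sigma^2T$.
\end{proof}

Next we construct two unbiased estimators. In both, $S$ is a symmetric convex body of Gaussian width one, so that $\|u\|_2\le\sqrt{\pi/2}$ for all $u\in S$.

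\begin{lemma}\label{lem:chain}
There is a randomized prefix-free encoding of the points $u\in S$, of expected length at most $C$, whose decoded value $\Delta$ satisfies
\[
\E\Delta=u,\qquad\E\|\Delta\|_2^2\le C,\qquad\|\Delta\|_2\le C\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $u_j$ be a nearest point to $u$ in the set $S_j$ of Proposition~\ref{prop:mm}. Put $v_0=u_0$ and $v_j=u_j-u_{j-1}$ for $1\le j\le\ell$. The remainder $u-u_\ell$ has norm at most $C_0/\sqrt d$ for a universal $C_0$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^d$ points. Since $\B\subset2\operatorname{conv}\mathcal N$, the encoder can draw $v_{\ell+1}\in(2C_0/\sqrt d)\mathcal N$ with mean $u-u_\ell$. Each $v_j$ now lies in a known set of at most $2^{C2^j}$ points, and for a universal $C_1$,
\[
\E\sum\nolimits_{j=0}^{\ell+1}v_j=u,\qquad\sum\nolimits_{j=0}^{\ell+1}2^{j/2}\|v_j\|_2\le C_1 .
\]
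Choose the index $j$ with probability $p_j=2^{-j/2}\|v_j\|_2/C_1$, and choose no index with the remaining probability. Send one bit saying whether an index was chosen. If it was, also send $j$ in unary, followed by $v_j$. The decoder outputs
\[
\Delta=v_j/p_j=C_12^{j/2}v_j/\|v_j\|_2,
\]
or $0$ if no index was chosen. Then $\E\Delta=u$ and $\|\Delta\|_2\le2C_1\sqrt d$. The bounds on the length and on the second moment both follow from $\sum_jp_j2^j\le1$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $u\in S=P\G$. Draw $j\in\{1,\ldots,\ell\}$ with probability $2^{-j}$, measure and reconstruct $u$ at levels $j-1$ and $j$ as in Section~\ref{subsec:design}, and set $\Delta=2^j(\hat u_j-\hat u_{j-1})$. With the remaining probability, set $\Delta=0$. Under Assumption~\ref{ass:noise}, this uses at most $2\ell$ measurements in expectation, and
\[
\E\Delta=u,\qquad\E\|\Delta\|_2^2\le C\ell,\qquad\|\Delta\|_2\le Cd .
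\]
\end{lemma}

\begin{proof}
Level $j$ uses at most $2^j$ measurements, which gives the count. At every level the noise vector has norm at most $1$. For $1\le j<\ell$, the choice of $\hat u_j$ gives $\|\Phi_j(\hat u_j-u)\|_2\le2$. Since $\hat u_j-u\in2S$, integrating the tail bound in Proposition~\ref{prop:dev} yields
\begin{equation}\label{eq:level}
\E\|\hat u_j-u\|_2^2\le C2^{-j}.
\end{equation}
This also holds for $j=0$. It holds for $j=\ell$ because $\|\hat u_\ell-u\|_2\le d^{-1/2}$. Given the local gradients, the law of $\hat u_j$ is the same whether level $j$ is the upper or the lower level of a pair. Therefore
\[
\E\Delta=\sum\nolimits_{j=1}^\ell(\E\hat u_j-\E\hat u_{j-1})=\E\hat u_\ell=u .
\]
By~\eqref{eq:level}, $\E\|\Delta\|_2^2=\sum_j2^j\,\E\|\hat u_j-\hat u_{j-1}\|_2^2\le C\ell$. Finally, $2^\ell\le2d$ and $\|\hat u_j\|_2\le C$ for all $j$.
\end{proof}

\noindent\textbf{Fitting the budget.} Suppose that an unbiased estimator $\Delta$ of $u=Pg(t)$ has expected cost at most $c_*$, second moment at most $v_*$, and norm at most $m_*$. Given a budget $\beta>0$, take $N=\lceil\beta/c_*\rceil$ independent copies. Activate each of them with probability $\beta/(c_*N)$, using the shared seed, and let
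\[
\hat g(t)=\frac{c_*}\beta\,P^{-1}\sum_{\text{active }a}\Delta_a .
\]
The expected cost is at most $\beta$, and $\E\hat g(t)=g(t)$. Write $J=J_t$. Since $J^{-1/2}P^{-1}=W(J)I$, independence gives
\begin{equation}\label{eq:budget}
\E\|J^{-1/2}\hat g(t)\|_2^2\le r(J)^2+\frac{c_*v_*}\beta W(J)^2,\qquad
\|J^{-1/2}\hat g(t)\|_2\le\Big(1+\frac{c_*}\beta\Big)m_*W(J).
\end{equation}
For the regularizer of Lemma~\ref{lem:descent} we have $r(J)\le1$ and $W(J)^2\le\min\{\theta,d\}$.

\vspace{5pt}
\noindent\textbf{Upper bound in Theorem~\ref{thm:main}:} Use Lemma~\ref{lem:chain} with $\beta=\theta=b$.\footnote{To make the choice of the sets $S_j$ measurable in $J$, round $J$ to a finite set of matrices, within a factor $2$ in the semidefinite order. This is possible because the Hessians form a compact set, and it only affects the constants.} The two bounds in~\eqref{eq:budget} are then at most $C$ and $Cd/\sqrt{\min\{1,b\}}$. So Lemma~\ref{lem:descent} applies when $T\min\{1,b\}\ge Cd^{14}$.

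\vspace{5pt}
\noindent\textbf{Theorem~\ref{thm:cs}:} Algorithm~\ref{alg:main} is the same construction with Lemma~\ref{lem:levels}, $c_*=2\ell$, $\beta=Q$ and $\theta=Q/\ell^2$. The two bounds in~\eqref{eq:budget} are at most $C$ and $Cd^{3/2}/\sqrt{\min\{1,Q\}}$. So Lemma~\ref{lem:descent} applies when $T\min\{1,Q\}\ge Cd^{15}$. With one device and rounding, each number costs at most $C\ell$ bits in expectation. The last claim therefore follows from the lower bound in Theorem~\ref{thm:main}.\qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Probes}

A probe pairs a small parallelotope of decisions with a family of distributions on $\G$.

\begin{definition}\label{def:probe}
A \emph{probe} of rank $k\le d$ and weight $q>0$ consists of a matrix $H=[h_1,\ldots,h_k]\in\R^{d\times k}$, an odd measurable map $Y:\R^d\to\G$, and numbers $m_1,\ldots,m_k\ge1/(2d)$ with $\frac12\le\sum_im_i\le1$, such that
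\[
\E\big[\langle h_i,Y(Z)\rangle Z_j\big]=\sqrt q\,m_i^{3/2}\,\mathbf 1\{i=j\}\quad(i,j\le k),
\qquad\|H\xi\|\le2\sqrt q\quad(\xi\in\{\pm1\}^k).
\]
\end{definition}

Multiplying $H$ by $s>0$ gives a probe of weight $s^2q$. We use two families.

\emph{Rank one.} Given $h\ne0$, choose $g\in\G$ with $\langle g,h\rangle=\|h\|$. Then $H=h$, $Y(z)=\sign(z_1)g$ and $m_1=1$ form a probe of weight $\frac2\pi\|h\|^2$.

\emph{Tangent probes.} Let $W(J)=1$ and $q>0$, and take $Y$ and $M$ from Lemma~\ref{lem:tangent}. Write $M=O\operatorname{diag}(m_1,\ldots,m_d)O^\top$, with $O=[o_1,\ldots,o_d]$ orthogonal and the $m_i$ nonincreasing. Let $m_1,\ldots,m_k$ be the eigenvalues that are at least $1/(2d)$; their sum is at least $\frac12$. Put $h_i=\sqrt{qm_i}\,J^{-1/2}o_i$, and use the map $z\mapsto Y(Oz)$. The identity in Definition~\ref{def:probe} holds by the definition of $M$, and $\|H\xi\|\le r(J)\sqrt q\le2\sqrt q$ by~\eqref{eq:rW}. This is a probe of weight $q$, and
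\begin{equation}\label{eq:tprobe}
HH^\top\preceq q\,\Gamma_J,\qquad\tr(JHH^\top)\le q .
\end{equation}

Given a probe and a number $\beta>0$, let $\zeta\sim\mathcal N(0,I_k)$ and define
\[
\vartheta=\beta\sum\nolimits_{i\le k}m_i^{-1/2}\zeta_ie_i\in\R^d,\qquad\mu(\zeta)=\E[Y(Z+\vartheta)\mid\zeta]\in\G ,
\]
where $Z$ is independent of $\zeta$. The next two lemmas say that $\mu$ is nearly linear in $\zeta$, and that $\zeta$ is expensive to learn.

\begin{lemma}\label{lem:linear}
We have $\langle h_i,\mu(\zeta)\rangle=\beta\sqrt q\,m_i\zeta_i+\varepsilon_i$ for $i\le k$, where
\[
\E\|\varepsilon\|_1\le3d^2\beta^2\sqrt q,\qquad\E\|\varepsilon\|_1^2\le24d^4\beta^4q .
\]
\end{lemma}

\begin{proof}
Fix $\zeta$ and any $\xi\in\{\pm1\}^k$. Let $\phi(z)=\langle H\xi,Y(z)\rangle$ and $F(s)=\E\phi(Z+s\vartheta)$. Since $\phi$ is odd, $F(0)=0$. Differentiating the Gaussian density gives
\begin{align*}
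F'(0)&=\E[\phi(Z)\langle\vartheta,Z\rangle]=\beta\sqrt q\sum\nolimits_i\xi_im_i\zeta_i,\\
|F''(s)|&=\big|\E\big[\phi(Z+s\vartheta)\big(\langle\vartheta,Z\rangle^2-\|\vartheta\|_2^2\big)\big]\big|\le2\sqrt{2q}\,\|\vartheta\|_2^2 .
\end{align*}
Thus $\sum_i\xi_i\varepsilon_i=F(1)-F'(0)\le\sqrt{2q}\,\|\vartheta\|_2^2$. As $\xi$ is arbitrary, $\|\varepsilon\|_1\le2\sqrt2\,d\beta^2\sqrt q\,\|\zeta\|_2^2$. Now use $\E\|\zeta\|_2^2\le d$ and $\E\|\zeta\|_2^4\le3d^2$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\zeta$, standard Gaussian vectors $Z^1,\ldots,Z^N\in\R^d$, and a random variable $\Pi_0$ be independent. For $t=1,\ldots,N$, let $\Pi_t=(\Pi_{t-1},s_t)$. Here $s_t$ is computed from $\Pi_{t-1}$, $Z^t+\vartheta$ and fresh randomness, and lies in a prefix-free set of binary strings determined by $\Pi_{t-1}$. If the expected total length of the strings is at most $B$, then
\[
\E\sum\nolimits_im_i\,\E[\zeta_i\mid\Pi_N]^2\le\beta^2\min\{kN,2B\}.
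\]
\end{lemma}

\begin{proof}
The Gaussian variable $\sqrt{m_i}\,\zeta_i-\beta\sum_tZ^t_i$ is uncorrelated with every coordinate of every $Z^t+\vartheta$. It is therefore independent of $\Pi_N$, and
\[
\sqrt{m_i}\,\E[\zeta_i\mid\Pi_N]=\beta\,\E\Big[\sum\nolimits_tZ^t_i\ \Big|\ \Pi_N\Big].
\]
Let $D_t\in\R^k$ consist of the first $k$ coordinates of $\E[Z^t\mid\zeta,\Pi_N]$. By Jensen's inequality, the quantity to be bounded is at most $\beta^2\E\|\sum_tD_t\|_2^2$.

Given $\zeta$ and $\Pi_t$, the later strings are independent of $Z^t$; this is where statelessness is used. So $D_t$ is a function of $(\zeta,\Pi_t)$, and $\E[D_t\mid\zeta,\Pi_{t-1}]=0$. It follows that $\E\|\sum_tD_t\|_2^2=\sum_t\E\|D_t\|_2^2$.

Clearly $\E\|D_t\|_2^2\le k$. Also, the squared norm of the mean of any distribution is at most twice its relative entropy with respect to the standard Gaussian. Hence $\E\|D_t\|_2^2$ is at most twice the mutual information $I(Z^t;s_t\mid\zeta,\Pi_{t-1})$, measured in nats. By Kraft's inequality, this information is at most $\ln2$ times the expected length of $s_t$.
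\end{proof}

\subsection{From the Absence of a Regularizer to a Martingale}

We treat two cases together. In Case~1, $\Theta=U$ and only probes of rank one are allowed. In Case~2, $\Theta=V$ and all probes are allowed. Put $\delta=\Theta/(32d^{16})$.

A \emph{walk} is a finite rooted tree whose nodes are labelled by points of $\X$. An internal node with label $x$ carries an allowed probe, and its children have the labels $x+H\xi$, $\xi\in\{\pm1\}^k$. Moving to a uniformly random child produces a martingale in $\X$. The \emph{reward} of a path from the root to a leaf is the sum of the weights along it that are at least $\delta$.

\begin{lemma}\label{lem:walk}
In each case there are a number $\Lambda$ with $c\Theta\le\Lambda\le Cd^5\Theta$, and a walk whose reward is at most $2\Lambda$ on every path and at least $\Lambda/4$ in expectation.
\end{lemma}

\begin{proof}
Let $\varphi(x)$ be the supremum of the expected reward over walks with root $x$, and let $\Lambda=\sup_\X\varphi$.

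\emph{Upper bound on $\Lambda$.} Let $R$ satisfy the condition that defines $\Theta$. By~\eqref{eq:rW}, $h^\top\nabla^2R\,h\ge\frac2\pi\|h\|^2$ on $\X$. For a Euclidean unit vector $h$, the inclusion~\eqref{eq:john} gives
\[
\tfrac2\pi\|h\|^2\le R(h)+R(-h)-2R(0)\le2\osc R .
\]
So $\|h\|^2\le\pi\Theta\|h\|_2^2$ for all $h$. Every probe has $\sqrt q\,m_1^{3/2}\le\|h_1\|$, and therefore $q\le8\pi d^3\Theta\|H\|_F^2$. Along a martingale in $d\,\B$, the expected sum of the $\|H\|_F^2$ is at most $d^2$. Hence $\Lambda\le8\pi d^5\Theta$.

\emph{Lower bound on $\Lambda$.} Take an allowed probe with $x+H\xi\in\X$ for all $\xi$. Attaching nearly optimal walks to the children of $x$ shows that
\begin{equation}\label{eq:bellman}
\varphi(x)\ge\E_\xi\,\varphi(x+H\xi)+q\,\mathbf 1\{q\ge\delta\}.
\end{equation}
The probes of rank one show that $\varphi$ is midpoint concave. Being bounded, it is concave on the interior of $\X$, and so $\mathcal S\varphi$ is concave.

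Let $x\in\X$, and take an allowed probe with $\|H\|_F=s\coloneqq d^{-7}/2$. Then $\|H\xi\|_2\le\sqrt d\,s\le\frac12$. Apply~\eqref{eq:bellman} at $(x+u)/2$ to the probe $H/2$, and integrate against $\chi(u)$. This gives
\[
(\mathcal S\varphi)(x)\ge\E_\xi\,(\mathcal S\varphi)(x+H\xi)+q/4-\delta .
\]
By Taylor's formula and~\eqref{eq:third},
\[
\tr\big(-2\nabla^2(\mathcal S\varphi)(x)\,HH^\top\big)\ge q-4\delta-Cd^{9/2}\Lambda s^3 .
\]
With the same constant $C$, set $\lambda=4\delta/s^2+Cd^{9/2}\Lambda s$ and $R=-2\mathcal S\varphi+\frac\lambda2\|x\|_2^2$. Then $K=\nabla^2R(x)$ is positive definite, and
\begin{equation}\label{eq:dominate}
\tr(KHH^\top)\ge q .
\end{equation}
By scaling, \eqref{eq:dominate} holds for every allowed probe. In Case~1 it gives $h^\top Kh\ge\frac2\pi\|h\|^2$ for all $h$, that is, $r(\frac\pi2K)\le1$. In Case~2, apply it to a tangent probe at $J=W(K)^2K$. Together with~\eqref{eq:tprobe}, this gives $q\le q/W(K)^2$, that is, $W(K)\le1$. In both cases $\frac\pi2R$ satisfies the condition that defines $\Theta$. Therefore
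\[
\Theta\le\frac\pi2\osc R\le\frac\pi2\Big(2\Lambda+\frac{\lambda d^2}2\Big)\le\frac\pi8\Theta+C\Lambda ,
\]
and $\Lambda\ge c\Theta$.

\emph{Stopping.} Take a walk with expected reward at least $\Lambda/2$, and stop it as soon as the accumulated reward reaches $\Lambda$. A single step earns at most $\Lambda$, so the stopped reward is at most $2\Lambda$. If the walk is stopped early, the conditional expectation of the discarded reward is at most $\Lambda$, which is at most the reward already earned. Stopping therefore loses at most half of the expected reward.
\end{proof}

\subsection{The Environment}

Fix a $b$-bit protocol. Let $\bar b=1$ in Case~1 and $\bar b=b$ in Case~2. We show that its regret is at least $c\sqrt{\Theta T/\bar b}$. The two cases together give the lower bound in Theorem~\ref{thm:main}.

Take the walk of Lemma~\ref{lem:walk}. At its $s$-th step, which uses a probe $(H_s,Y_s)$ of weight $q_s$, draw a fresh standard Gaussian vector $\zeta^s$ and move by $H_s\xi^s$, where $\xi^s=\sign(\zeta^s)$. Let $x^*\in\X$ be the endpoint. The $s$-th step is played out during a phase of $N_s$ consecutive rounds. If $q_s<\delta$, then $N_s=0$. Otherwise we set
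\[
N_s=\Big\lfloor\frac{Tq_s}{2\Lambda}\Big\rfloor,\qquad
\beta_s=\frac1{100}\sqrt{\frac{\Lambda}{\bar bTq_s}} .
\]
Since $\Lambda/\delta\le Cd^{21}$ and $T\min\{1,b\}\ge Cd^{25}$, every step with $q_s\ge\delta$ has $N_s\ge Tq_s/(4\Lambda)$ and $6d^2\beta_s\le0.09$. Consequently,
\begin{equation}\label{eq:lengths}
\sum\nolimits_sN_s\le T,\qquad\E\sum\nolimits_sN_s\ge T/16 .
\end{equation}
After the last phase, let $g(t)=0$.

Now condition on $\zeta^1,\ldots,\zeta^{s-1}$. This determines the probe, the start and the length of phase $s$. Write $\E_s$ for the conditional expectation, and form $\vartheta$ from $\zeta^s$ and $\beta_s$. In each round $t$ of the phase, draw a fresh standard Gaussian vector $Z^t$ and put
\[
y(t)=Y_s(Z^t+\vartheta),\qquad
g(t)=\tfrac12\big(\E_s[y(t)\mid x(1),\ldots,x(t)]-y(t)\big).
\]
Since the protocol is fixed, this defines the gradients recursively in $t$. We have $g(t)\in\G$ because $\G$ is convex and symmetric. For each fixed value of all the $\zeta^s$, this rule is an environment in the sense of Section~\ref{sec:setup}, and $x^*$ is a fixed point of $\X$. It therefore suffices to bound $\E\sum_t\langle g(t),x(t)-x^*\rangle$ from below, with the $\zeta^s$ random.

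By construction, $\E_s[g(t)\mid x(1),\ldots,x(t)]=0$. Hence $x(t)$ and the position of the walk before step $s$ contribute nothing in expectation. Neither do the later steps, which have mean zero given everything up to the end of phase $s$. Only $H_s\xi^s$ remains. Let $\bar\zeta(t)=\E_s[\zeta^s\mid x(1),\ldots,x(t)]$. Lemma~\ref{lem:linear} gives
\[
\E_s\langle g(t),x(t)-x^*\rangle
\ge\frac{\beta_s\sqrt{q_s}}2\Big(\sum\nolimits_im_i\,\E_s|\zeta^s_i|-\sum\nolimits_im_i\,\E_s|\bar\zeta_i(t)|-6d^2\beta_s\Big).
\]
The first sum is at least $\frac12\sqrt{2/\pi}>0.39$.

For the second sum, apply Lemma~\ref{lem:info} to phase $s$, with $\Pi_0$ consisting of the seed and all earlier messages. Its hypothesis holds because the iterates, and hence the centering term in $g(t)$, are functions of the seed and the earlier messages. Let $B_s$ be the $\E_s$-expected number of bits sent in the phase. Put $I_s=N_s$ in Case~1 and $I_s=2B_s$ in Case~2. By Jensen's and the Cauchy--Schwarz inequalities, the second sum is at most $\beta_s\sqrt{I_s}$. In both cases $\E\sum_sI_s\le2\bar bT$.

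The product $\beta_s\sqrt{q_s}=\frac1{100}\sqrt{\Lambda/(\bar bT)}$ is the same in all nonempty phases. Summing over the rounds of these phases, we obtain
\[
\E\sum_t\langle g(t),x(t)-x^*\rangle\ge\frac1{200}\sqrt{\frac\Lambda{\bar bT}}\ \Big(0.3\,\E\sum_sN_s-\E\sum_sN_s\beta_s\sqrt{I_s}\Big).
\]
Since $N_s\beta_s^2\le10^{-4}/(2\bar b)$, the Cauchy--Schwarz inequality and~\eqref{eq:lengths} give
\[
\E\sum_sN_s\beta_s\sqrt{I_s}\le\Big(\frac{10^{-4}\,T}{2\bar b}\Big)^{1/2}(2\bar bT)^{1/2}=\frac T{100}.
\]
As $0.3/16>1/100$, the regret is at least $c\sqrt{\Lambda T/\bar b}\ge c\sqrt{\Theta T/\bar b}$.\qed

\section{Proofs for a Fixed Objective}\label{app:fixed}

With a fixed objective, the environment cannot subtract what the server has learned. A convex penalty takes the place of that correction.

\begin{lemma}\label{lem:fixed}
Suppose that $0\in\X$, and that a probe of weight $q$ satisfies $H\xi\in\X$ for at least three quarters of the sign vectors $\xi$. Then $\Err(B)\ge c\sqrt{q/B}$ for all $B\ge96d^5$.
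\end{lemma}

\begin{proof}
Let $\beta=1/(20\sqrt B)$ and $\lambda=5/(\beta\sqrt q)$. Define
\[
\psi(x)=\max_{u\in\G}\Big\{\langle u,x\rangle-\lambda\sum\nolimits_i\frac{\langle u,h_i\rangle^2}{m_i}\Big\},
\qquad f_\zeta(x)=\tfrac12\big(\psi(x)-\langle\mu(\zeta),x\rangle\big).
\]
The function $\psi$ is convex, and a maximizer $u(x)\in\G$ is a subgradient of $\psi$ at $x$. So $g(t)=\frac12(u(x(t))-Y(Z^t+\vartheta))$ lies in $\G$ and is an unbiased subgradient of $f_\zeta$.

Let $\xi=\sign(\zeta)$. Put $x^*=H\xi$ if this point is in $\X$, and $x^*=0$ otherwise. We have $\psi(0)=0$ and
\[
\psi(H\xi)\le\sum\nolimits_i\max_{v\in\R}\big(v\xi_i-\lambda v^2/m_i\big)\le\frac1{4\lambda}=0.05\,\beta\sqrt q .
\]
The magnitudes $|\zeta_i|$ are independent of $\xi$, and $3d^2\beta\le0.02$. Lemma~\ref{lem:linear} therefore gives
\[
2\,\E f_\zeta(x^*)\le\beta\sqrt q\,\big(0.05-\tfrac34\cdot\tfrac12\sqrt{2/\pi}+0.02\big)\le-0.22\,\beta\sqrt q .
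\]
Let $\Pi$ consist of the seed and all messages, and put $\bar\mu=\E[\mu(\zeta)\mid\Pi]\in\G$. The output $\hat x$ is a function of $\Pi$. Taking $u=\bar\mu$ in the definition of $\psi$, and then using Lemmas~\ref{lem:linear} and~\ref{lem:info}, we get
\[
2\,\E f_\zeta(\hat x)\ge-\lambda\,\E\sum\nolimits_i\frac{\langle\bar\mu,h_i\rangle^2}{m_i}
\ge-\lambda\big(4\beta^4qB+96d^5\beta^4q\big)\ge-0.07\,\beta\sqrt q .
\]
So for some value of $\zeta$ the expected error is at least $0.075\,\beta\sqrt q$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:type}.} The set $\mathcal J=\{K\succ0:W(K)\le1\}$ is convex by Lemma~\ref{lem:tangent}. It is closed, because~\eqref{eq:rW} bounds the eigenvalues of its elements away from zero. Let $\mathcal C=\operatorname{conv}\{xx^\top:x\in\X\}$. Then
\[
V_2=\min_{K\in\mathcal J}\max_{\Gamma\in\mathcal C}\tr(\Gamma K).
\]
The minimum is attained, since $\X$ has interior points, and a minimizer $J$ has $W(J)=1$. The regularizer $\frac12x^\top Jx$ shows that $V\le V_2/2$, so the upper bound follows from~\eqref{eq:batch}.

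By the minimax theorem there is $\Gamma\in\mathcal C$ with $\tr(\Gamma K)\ge V_2$ for all $K\in\mathcal J$. Thus $\tr(\Gamma K)\ge V_2W(K)^{-2}$ for all $K\succ0$, with equality at $K=J$. The function $W$ is differentiable, because the Gaussian density depends smoothly on its covariance. So $W^{-2}$ has only one tangent at $J$, and~\eqref{eq:tangent} forces $\Gamma=V_2\Gamma_J$.

Take the tangent probe at $J$ of weight $q=V_2/(9\tau^2)$. By~\eqref{eq:tprobe}, $HH^\top\preceq\Gamma/(9\tau^2)$. Write $\Gamma=\sum_ap_ax_ax_a^\top$ as a finite convex combination with $x_a\in\X$. The definition of $\tau$, applied to the vectors $\sqrt{p_a}\,x_a$, gives $\E\|\Gamma^{1/2}Z\|_\X^2\le\tau^2$. Let $\zeta\sim\mathcal N(0,I_k)$ and $\xi=\sign(\zeta)$, so that $\E[\zeta\mid\xi]=\sqrt{2/\pi}\,\xi$. Two applications of Jensen's inequality give
\[
\E\|H\xi\|_\X^2\le\frac\pi2\,\E\|H\zeta\|_\X^2\le\frac\pi{18\tau^2}\,\E\|\Gamma^{1/2}Z\|_\X^2\le\frac\pi{18}<\frac14 .
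\]
By Markov's inequality, Lemma~\ref{lem:fixed} applies, and it yields the lower bound.

Finally, let $\X=\B$. Every $K\succ0$ satisfies $K\preceq\lambda_{\max}(K)I$, and so $W(K)^2\lambda_{\max}(K)\ge W(I)^2$ by Lemma~\ref{lem:tangent}. Hence $V_2=W(I)^2=w(\G)^2$.\qed

\vspace{8pt}
\noindent\textbf{Proof of Theorem~\ref{thm:sym}.} Fix $k$. By averaging over signs and permutations, $\X$ and $\G$ contain the cubes on the first $k$ coordinates with half-sides $A_k/k$ and $G_k/k$, respectively. The choices
\[
h_i=\frac{A_k}ke_i,\qquad Y(z)=\frac{G_k}k\sum\nolimits_{i\le k}\sign(z_i)e_i,\qquad m_i=\frac1k
\]
form a probe of weight $\frac2\pi A_k^2G_k^2/k$, and $H\xi\in\X$ for all $\xi$. Lemma~\ref{lem:fixed} gives the lower bound.

For the upper bound we show that $V\le C\ell^5V_{\mathrm s}$. Let $\mathcal D$ be the set of powers of two in $[1,d]$. Choose a continuous function $\omega$ on $[0,\infty)$ with $\mathbf 1_{[0,1]}\le\omega\le\mathbf 1_{[0,2]}$, and define
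\[
R(x)=\sum\nolimits_i\phi(x_i),\qquad\phi''(u)=\sum\nolimits_{k\in\mathcal D}G_k^2\,\omega(k|u|/A_k),\qquad\phi(0)=\phi'(0)=0 .
\]
Let $x\in\X$, and order its coordinates by decreasing magnitude. Then $|x_j|\le A_k/k$ whenever $j\ge k$. For $k\in\mathcal D$, the block $k\le j<2k$ thus has $\phi''(x_j)\ge G_k^2$. On the same block, $\sum_j|g_j|\le G_k$ for all $g\in\G$. Summing over the blocks,
\[
W(\nabla^2R(x))\le|\mathcal D|\;\E\|Z\|_\infty\le C\ell^{3/2}.
\]
Also $0\le\phi(u)\le\sum_{k\in\mathcal D}G_k^2\min\{u^2/2,\,2|u|A_k/k\}$. For each $k$, use the second entry of the minimum for the $k$ largest coordinates and the first entry for the others. Since $G_k\le G_j$ for $j>k$,
\[
0\le R(x)\le\sum_{k\in\mathcal D}\Big(\frac{2G_k^2A_k^2}k+\sum_{j>k}\frac{G_j^2A_j^2}{2j^2}\Big)\le C\ell^2V_{\mathrm s}.
\]
Multiplying $R$ by $C\ell^3$ makes its widths at most one. Hence $V\le C\ell^5V_{\mathrm s}$, and~\eqref{eq:batch} completes the proof.\qed

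\begin{thebibliography}{99}

\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.

\bibitem{stich} S.~U. Stich, J.-B. Cordonnier and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{NeurIPS}, 2018.

\bibitem{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{ICML}, 2019.

\bibitem{mayekar} P.~Mayekar and H.~Tyagi, ``Limits on gradient compression for stochastic optimization,'' arXiv:2001.09032, 2020.

\bibitem{acharya} J.~Acharya, C.~L. Canonne, P.~Mayekar and H.~Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' arXiv:2104.00979, 2021.

\bibitem{saha} R.~Saha, M.~Pilanci and A.~J. Goldsmith, ``Efficient randomized subspace embeddings for distributed optimization under a communication budget,'' arXiv:2103.07578, 2021.

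\bibitem{ivkin} N.~Ivkin, D.~Rothchild, E.~Ullah, V.~Braverman, I.~Stoica and R.~Arora, ``Communication-efficient distributed SGD with sketching,'' in \emph{NeurIPS}, 2019.

\bibitem{fetchsgd} D.~Rothchild, A.~Panda, E.~Ullah, N.~Ivkin, I.~Stoica, V.~Braverman, J.~Gonzalez and R.~Arora, ``FetchSGD: Communication-efficient federated learning with sketching,'' in \emph{ICML}, 2020.

\bibitem{tang} Y.~Tang, V.~Ramanathan, J.~Zhang and N.~Li, ``Communication-efficient distributed SGD with compressed sensing,'' arXiv:2112.07836, 2021.

\bibitem{sst} N.~Srebro, K.~Sridharan and A.~Tewari, ``On the universality of online mirror descent,'' in \emph{NeurIPS}, 2011.

\bibitem{gatmiry} K.~Gatmiry, J.~Schneider and S.~Jegelka, ``Computing optimal regularizers for online linear optimization,'' in \emph{COLT}, 2025.

\bibitem{pisier} G.~Pisier, ``Martingales with values in uniformly convex spaces,'' \emph{Israel Journal of Mathematics}, vol.~20, 1975.

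\bibitem{foster} D.~J. Foster, A.~Rakhlin and K.~Sridharan, ``Online learning: Sufficient statistics and the Burkholder method,'' in \emph{COLT}, 2018.

\bibitem{barnes} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{Journal of Machine Learning Research}, vol.~21, 2020.

\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Foundations of Computational Mathematics}, vol.~12, 2012.

\bibitem{liaw} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.

\bibitem{rhee} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol.~63, 2015.

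\bibitem{zukerman} Z.~Zukerman, B.~Hamoud and K.~Y. Levy, ``Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning,'' in \emph{ICML}, 2025.

\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021, Chapter~2.

\bibitem{levy} C.~Cheng, D.~Levy and J.~C. Duchi, ``Geometry, computation, and optimality in stochastic optimization,'' arXiv:1909.10455.

\end{thebibliography}

\end{document}
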